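# Causal Constraints that Only Appear in Large State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about a causal graph with latent variables is whether it can be refuted from observational data. Apart from equalities such as conditional independencies, a graph may imply inequalities, and these depend on how many states the observed variables have. Ansanelli, Wolfe and Spekkens conjectured that a graph which implies an inequality already does so for binary variables. We refute this conjecture with a graph on four observed variables. We then show that the required number of states is not even polynomial in the size of the graph. There are graphs on $n+2$ observed variables that generate every distribution as long as one designated variable has at most $2^{n^{\Omega(1)}}$ states, and that nevertheless imply an inequality. Finally, we prove that for every $q\ge 2$ some graph generates all distributions of $q$-valued variables, but not all distributions of $(q+1)$-valued variables.

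## 1 INTRODUCTION

We consider causal models with latent variables, in which a directed acyclic graph (DAG) is used to explain the distribution of those of its nodes that are observed. Such an explanation can be tested through two kinds of constraints. Equality constraints are well understood for discrete variables [Evans, 2018]. Inequality constraints, such as the instrumental inequality [Pearl, 1995], are much harder to derive, and even deciding whether a graph has any is the subject of a line of work [Henson et al., 2014, Evans, 2023, Khanna et al., 2023].

One difficulty is that inequalities depend on the state spaces. The instrumental graph, for instance, gains new inequalities when the instrument gets a third state [Bonet, 2001]. It is, however, already constrained for binary variables. Ansanelli et al. [2026] conjectured that this is always the case. A single computation with binary variables would then tell us whether a graph has inequality constraints at all.

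In this work, we show that the conjecture fails by a wide margin. We fix the notation in Section 2, and state the conjecture and review related work in Section 3. Section 4 gives a counterexample with four observed variables. In Section 5, we introduce two tools for building causal mechanisms. We use them in Section 6 to obtain our main result, a family of graphs whose first constraint requires a superpolynomial number of states, and to show that every threshold occurs. All proofs are in the Supplementary Material.

## 2 LATENT VARIABLES AND CONSTRAINTS

### 2.1 Causal Graphs

Let $G$ be a DAG whose nodes are either *observed* or *latent*. In our graphs, latent nodes have no parents. A distribution $P$ of the observed variables is *realized* by $G$ if it can be generated as follows. The latent variables are independent, and each observed variable is a function of its parents and of its own independent noise. We write $\mathcal M(G)$ for the set of realized distributions.

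All observed variables have finitely many states. We may then also take the latent and noise variables to be finite [Rosset et al., 2018, Fraser, 2020], with every state having positive probability. We say that a node *knows* a quantity if it can compute it from its parents.

### 2.2 Saturation

**Definition 1 (Saturation).** A graph is *$q$-saturated* if it realizes every distribution in which each observed variable has at most $q$ states.

A $q$-saturated graph cannot be refuted by any amount of $q$-valued observational data. Following Khanna et al. [2023] and Ansanelli et al. [2026], we call $G$ *nonalgebraic* if, for some choice of state spaces, $\mathcal M(G)$ is not cut out of the probability simplex by polynomial equalities. A polynomial that vanishes on an open part of the simplex vanishes on all of it. Hence, $G$ is nonalgebraic if for some state spaces $\mathcal M(G)$ has non-empty interior but is not the whole simplex.

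## 3 THE BINARY CONJECTURE AND WHY IT FAILS

The problem that we settle is Conjecture 1 of Ansanelli et al. [2026].

**Conjecture.** Every nonalgebraic graph implies an inequality constraint when all observed variables are binary.

### 3.1 Masked Mediators

Our graphs consist of a treatment, a mediator and a sequence of outcomes.

**Definition 2.** The graph $G_n$ has observed nodes $X,Z,Y_1,\dots,Y_n$, latent nodes $\Lambda,L_1,\dots,L_n$ and the following parents.

| Node | Observed parents | Latent parents |
|---|---|---|
| $X$ | none | $L_1,\dots,L_n$ |
| $Z$ | $X$ | $\Lambda$ |
| $Y_i$ | $Z,Y_1,\dots,Y_{i-1}$ | $\Lambda$ and all $L_j$ with $j\ne i$ |

The graph $F_n$ is obtained from $G_n$ by deleting the edge $\Lambda\to Z$.

We call $Y=(Y_1,\dots,Y_n)$ a *word*. If all outcomes knew $X$, every distribution would be realized. However, each $L_i$ misses one outcome. The mediator can sometimes make up for this, even if it is independent of $X$.

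**Example 1.** Let $X$ be binary, let $\Lambda$ be a fair coin and set $Z:=X\oplus\Lambda$. Then $X$ and $Z$ are independent, and yet every outcome recovers $X$ as $Z\oplus\Lambda$.

In general, a *mask* is a family of random variables $(Z_x)_x$, stored in $\Lambda$, such that $Z_x$ has distribution $P(\cdot\mid x)$. The mediator outputs $Z:=Z_X$. It lets the outcomes distinguish $x$ from $x'$ unless $Z_x=Z_{x'}$, which we call a *collision*. The more states $X$ has, the harder it is to avoid collisions.

### 3.2 Related Results

Henson et al. [2014] gave a graphical condition under which conditional independencies are the only constraints. Evans [2023] showed that a graph is free of inequalities exactly if its model is that of a DAG without latent nodes. Khanna et al. [2023] classified almost all graphs with four observed nodes. For fixed state spaces, constraints can be derived by inflation [Navascués and Wolfe, 2020] and, for certain graphs, by the method of Sachs et al. [2026]. None of these results bounds the number of states at which a first constraint appears.

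Closest to our work is that of Ansanelli et al. [2026]. They found four-node graphs that realize every support on binary variables and are constrained once one variable is ternary. They left open whether such a graph can realize every binary *distribution*.

Our masks build on the instrumental model, where Pearl [1995], Bonet [2001] and Gunsilius [2021] studied how an invertible mechanism removes testable implications. We also use a partition of the Boolean cube due to Savický [2002], in the form given by Kothari et al. [2015]. The property we need from it, that each input bit is unlikely to matter, was studied by Benjamini et al. [2005].

## 4 A COUNTEREXAMPLE WITH FOUR VARIABLES

Call a state $z$ *overloaded* if $\sum_x P(z\mid x)>1$, where $x$ ranges over the support of $X$.

**Lemma 1.** There is a mask whose collisions only occur at overloaded states. If no state is overloaded, then $P\in\mathcal M(G_n)$.

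If $Z$ has more states than $X$, no distribution near the uniform one has an overloaded state. Hence, $\mathcal M(G_n)$ has non-empty interior. Adding unused states to $Z$ does not affect whether a distribution is realized. Therefore, a single unrealized distribution shows that $G_n$ is nonalgebraic.

**Example 2.** Let $X$ be uniform on $\{1,\dots,s\}$, and let $Z$ be independent of $X$ and uniform on $\{1,\dots,n\}$. Set $Y_i:=X$ if $Z=i$ and $Y_i:=1$ otherwise. We denote this distribution by $P_{s,n}$.

**Theorem 1.** The graph $G_2$ realizes every distribution in which $X$ is binary, but it does not realize $P_{3,2}$. In particular, the conjecture is false.

The reason is that a binary treatment overloads at most one state. The latent variables $L_1$ and $L_2$ can be devoted to this state, while the mask takes care of all others.

## 5 SELECTORS AND SPARSE MASKS

For a larger treatment, many states can be overloaded. We need two further tools. The first provides randomness that is known to $X$ and, most of the time, to any given outcome.

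**Lemma 2 (Selector).** For every $\eta\in(0,1)$ there is an integer $b\le4\eta^{-5}$ with the following property. For any finite distribution, there are independent variables $L_1,\dots,L_b$ that determine a set $\Phi\subseteq\{1,\dots,b\}$ and a *payload* $R$ such that

1. $R$ has the given distribution and is independent of $\Phi$,
2. $\Pr(i\in\Phi)\le\eta$ for every $i$, and
3. $(L_j)_{j\ne i}$ determines whether $i\in\Phi$, and if $i\notin\Phi$ it also determines $\Phi$ and $R$.

We call the outcomes with an index in $\Phi$ *blind*. If we generate $X$ from many selectors, a blind outcome is left with a short list of candidates for $X$. The mask then only has to separate values that can share a list.

Recall that a graph is *$d$-degenerate* if its vertices can be ordered such that each has at most $d$ earlier neighbours.

**Lemma 3 (Sparse Mask).** Let $\Gamma$ be a $d$-degenerate graph on the support of $X$, where $d\ge1$, and let $H(x):=\{z: P(z\mid x)>1/(2d)\}$. There is a mask such that for adjacent $x,x'$, every collision $Z_x=Z_{x'}=z$ has $z\in H(x)\cup H(x')$.

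Each set $H(x)$ has at most $2d$ elements, no matter how many states $X$ and $Z$ have.

## 6 LARGE THRESHOLDS

Combining both tools gives the following simulation result.

**Proposition 1.** There is an absolute constant $A$ such that the following holds for all integers $k\ge2$ and $n\ge Ak^{52}$. If $X$ has at most $2^k$ states under $P$, then

1. $P\in\mathcal M(G_n)$, and
2. $P\in\mathcal M(F_n)$, provided that $Z$ has at most $k$ states.

The idea is to let a blind outcome follow the first candidate on its list that agrees with what it has seen. It can then only go wrong at a position where two candidates first differ, and Lemma 3 leaves few such positions to check. The treatment checks in advance that none of them is blind. If the check fails, it switches to a *reserve* that is always safe. The reserve has the wrong distribution, but it is used so rarely that the error can be cancelled exactly.

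An entropy argument shows that this cannot work for all state spaces, which gives our main result.

**Theorem 2.** There is a constant $c>0$ such that for all large $n$, the graph $G_n$ realizes every distribution in which $X$ has at most $2^{cn^{1/52}}$ states, whatever the state spaces of the other variables. It does not realize $P_{s,n}$ for $s>n^n$, and hence is nonalgebraic.

Th number of states needed to exhibit a constraint thus cannot be bounded by any polynomial, or even quasi-polynomial, in the size of the graph.

### 6.1 Every Threshold Occurs

For the graphs $F_n$, one additional outcome buys at most one additional state.

**Lemma 4.** If $F_{n+1}$ is $(q+1)$-saturated, then $F_n$ is $q$-saturated.

By Proposition 1, the thresholds of these graphs grow without bound, so they pass through every integer.

**Theorem 3.** For every $q\ge2$, there is an $n$ such that $F_n$ is $q$-saturated but not $(q+1)$-saturated.

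## 7 CONCLUSION

We showed that binary variables do not suffice to decide whether a causal graph has inequality constraints. The smallest sufficient number of states can be any integer above two, and it can grow like $2^{n^{\Omega(1)}}$ with the number of nodes. A graph can therefore be refutable with fine measurements while being compatible with every coarse version of the data.

We did not optimize the exponent in Theorem 2, and a gap remains between its two bounds. We also give no upper bound on the threshold that holds for all graphs.

## SUPPLEMENTARY MATERIAL

Conditional distributions given events of probability zero are fixed arbitrarily. When we analyze a given realization, we absorb the noise of $X$ into $L_1$ and the noise of every child of $\Lambda$ into $\Lambda$. Then $X$ is a function of $L=(L_1,\dots,L_n)$. We write $L_{-i}:=(L_j)_{j\neq i}$.

### S.1 Example 2 in Detail

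Suppose that $G_n$ realizes $P_{s,n}$. Let $Z_x$ be the output of the mediator on input $x$, which is a function of $\Lambda$. Since $\Lambda$ is independent of $X$, each $Z_x$ is uniform on $\{1,\dots,n\}$.

Call two distinct values $x,x'$ *$i$-neighbours* if $X$ takes them at two configurations of $L$ that differ only in $L_i$. Then

$$\Pr(Z_x=Z_{x'}=i)=0 \quad\text{for all $i$-neighbours } x,x'. \tag{1}$$

Otherwise, fix a state of $\Lambda$ in this event. Under both configurations we have $Z=i$ and $Y_1=\dots=Y_{i-1}=1$. Thus $Y_i$ receives the same inputs, although it must equal $x$ in one case and $x'$ in the other.

**The case $s=3$, $n=2$.** Two of $Z_1,Z_2,Z_3$ always coincide, so some pair $x\ne x'$ has $\Pr(Z_x=Z_{x'})>0$. As both variables are uniform on two states,

$$\Pr(Z_x=Z_{x'}=1)=\Pr(Z_x=Z_{x'}=2)>0.$$

By (1), no state of $L_1$ and no state of $L_2$ is compatible with both $X=x$ and $X=x'$. Let $a_i$ be the probability that $L_i$ is in a state compatible with $X=x$. We obtain the contradiction

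$$\tfrac19=P(x)P(x')\le a_1a_2(1-a_1)(1-a_2)\le\tfrac1{16}.$$

**The general case.** Fix $L_{-i}$. By (1), the events $\{Z_x=i\}$ are disjoint for the values $x$ that $X$ can still take. Each has probability $1/n$, so there are at most $n$ such values. Hence $I(X;L_i\mid L_{-i})\le\log n$. By the chain rule and the independence of the $L_i$,

$$\log s=I(X;L)=\sum_i I(X,L_{<i};L_i)\le\sum_i I(X,L_{-i};L_i)=\sum_i I(X;L_i\mid L_{-i})\le n\log n.$$

Therefore $s\le n^n$.

### S.2 Proofs for Sections 4 and 5

**Proof of Lemma 1.** Consider the polytope of non-negative matrices $a(x,z)$ with $\sum_z a(x,z)=1$ for all $x$, and $\sum_x a(x,z)\le1$ for all $z$ that are not overloaded. It contains $P(z\mid x)$. Its constraint matrix consists of rows of the incidence matrix of a bipartite graph, so its vertices are integral. Writing $P(z\mid x)$ as a convex combination of vertices gives the mask.

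Let $\Lambda$ also store, independently for every pair $(x,z)$, a word drawn from $P(\cdot\mid x,z)$. If $Z$ is not overloaded, every outcome recovers $X$ and outputs its symbol of the word for $(X,Z)$. If no state is overloaded, this realizes $P$. $\square$

**Proof of Theorem 1.** Let $X$ be binary. Since $\sum_z\sum_xP(z\mid x)\le2$, there is a state $z^*$ such that no other state is overloaded. For $Z\ne z^*$, we use the mechanism from the proof of Lemma 1.

For $Z=z^*$, let $Q(x,y_1,y_2):=P(x)P(y_1,y_2\mid x,z^*)$. Let $L_2$ store a draw $Y_1^*$ from $Q(y_1)$. Let $L_1$ store, for each $y_1$, a draw $Y_2^*(y_1)$ from $Q(y_2\mid y_1)$. The outcomes output $Y_1:=Y_1^*$ and $Y_2:=Y_2^*(Y_1)$.

The treatment sees both $L_1$ and $L_2$, and is drawn from $Q(x\mid Y_1^*,Y_2^*(Y_1^*))$. The resulting triple has distribution $Q$ and is independent of $\Lambda$. Hence $X$ has distribution $P(x)$, and given $X=x$ and $Z=z$ the word has distribution $P(\cdot\mid x,z)$ for every $z$.

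By Section S.1, $P_{3,2}$ is not realized. As noted after Lemma 1, $G_2$ is then nonalgebraic. $\square$

**Proof of Lemma 2.** The following eight subcubes partition $\{0,1\}^4$ and define a balanced function $f_1$:

$$f_1=0 \text{ on } {*}000,\ 0{*}01,\ 01{*}0,\ 001{*},\qquad f_1=1 \text{ on } {*}111,\ 1{*}10,\ 10{*}1,\ 110{*}.$$

For a uniform input, each coordinate is fixed by the subcube containing the input with probability $3/4$. This event depends only on the other three bits.

Define $f_r$ on $4^r$ bits by applying $f_1$ to four copies of $f_{r-1}$. It is balanced. We partition its domain into subcubes on which it is constant. To form such a subcube, pick one of the eight patterns. In each of the three copies that the pattern fixes, pick a subcube on which $f_{r-1}$ has the required value, and leave the fourth copy free.

Let $c$ be uniform on $\{0,1\}^{4^r}$, and let $\Phi\ne\emptyset$ be the set of coordinates fixed by the subcube containing $c$. By induction, $\Pr(i\in\Phi)=(3/4)^r$. We take the least $r$ for which this is at most $\eta$. Since $4\le(4/3)^5$, we get $b:=4^r\le4\eta^{-5}$.

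Let $W_1,\dots,W_b$ be independent draws from the given distribution, and set $L_i:=(c_i,W_i)$ and $R:=W_{\min\Phi}$. Properties 1 and 2 follow. Further, $i\notin\Phi$ holds exactly if both choices of $c_i$ lead to the same subcube. This can be read off $L_{-i}$, and in that case so can $\Phi$ and $R$. $\square$

**Proof of Lemma 3.** We define the $Z_x$ in a degeneracy order. When we reach $x$, let $F$ be the random set of states $z$ such that some earlier neighbour $x'$ has $Z_{x'}=z\notin H(x)\cup H(x')$. Then $|F|\le d$, and each state lies in $F$ with probability at most $d/(2d)=1/2$.

By the weighted form of Hall's theorem, we can couple $Z_x\sim P(\cdot\mid x)$ with $F$ such that $Z_x\notin F$, provided that $P(S\mid x)\le\Pr(S\not\subseteq F)$ for every non-empty set $S$ of states. This is trivial if $\Pr(S\subseteq F)=0$. Otherwise, $S$ consists of at most $d$ states outside $H(x)$, so that $P(S\mid x)\le1/2\le\Pr(S\not\subseteq F)$. $\square$

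### S.3 Proof of Proposition 1

We prove the first statement and explain the changes for the second at the end. Let $\mu$ be the distribution of $X$, restricted to its support, and let $x_0$ be a most likely value. Set $N:=2^k$, so that $\mu(x_0)\ge1/N$. Let

$$J:=\{0\}\cup\{\pm2^j:0\le j<k\}\subseteq\mathbb Z_N,\qquad m:=2k+1\ge|J|.$$

We use the parameters

$$d:=4(k+3)^2m,\quad K:=2d,\quad C:=400k^2m^2,\quad \varepsilon:=\frac1{2C},\quad \eta:=\frac{\varepsilon}{16K(k+3)m},\quad \alpha:=\frac1{256km}.$$

Define $H(x)$ as in Lemma 3, so that $|H(x)|\le K$. Let $b$ be given by Lemma 2. Since $K=O(k^3)$ and $b=O(k^{45})$, a sufficiently large $A$ ensures that

$$\delta:=\frac{4K(m+2)(k+1)b}{\lfloor n/2\rfloor}\le\frac{\alpha}{512}. \tag{2}$$

#### Step 1: Scripts and conflicts

Split the positions $1,\dots,n$ into a first half of length $\lfloor n/2\rfloor$ and a second half. A *script* $\rho=(x,\sigma_1,\sigma_2)$ consists of a value $x$ and two tables.

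- The table $\sigma_1$ assigns to every $z$ the first half of a word.
- The table $\sigma_2$ assigns to every $z$ and every first half the second half of a word.

The *word of $\rho$ at $z$* is $\sigma_1(z)$ followed by $\sigma_2(z,\sigma_1(z))$. To *draw a script for $x$* from a kernel $Q(y\mid x,z)$, we draw all table entries independently from the corresponding conditionals of $Q$. Its word at $z$ then has distribution $Q(\cdot\mid x,z)$.

For scripts $\rho,\rho'$ and a half $h\in\{1,2\}$, let $y$ be the word of $\rho$ at $z$. We compare half $h$ of $y$ with the entry of table $h$ of $\rho'$ for $z$, using the first half of $y$ as the second argument if $h=2$. Let $D_h^z(\rho,\rho')$ contain the first position at which they differ, and let it be empty if they agree. If the scripts have values $x$ and $x'$, their *conflicts* are

$$D_h(\rho,\rho'):=\bigcup_{z\in H(x)\cup H(x')}D_h^z(\rho,\rho'),\qquad D:=D_1\cup D_2.$$

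We have $|D(\rho,\rho')|\le4K$. Note that $D_h(\rho,\rho')$ depends on $\rho'$ only through its value and its table $h$.

#### Step 2: Placing the selectors

Since $\sum_x\lfloor2N\mu(x)\rfloor\ge N$, there is a map $g$ from $\mathbb Z_N$ to the values such that each $g^{-1}(x)$ is an interval with at most $2N\mu(x)$ elements. A *random script* is drawn from $P$ for the value $g(u)$, where $u$ is uniform on $\mathbb Z_N$.

Pick $u$ uniformly and draw an independent script from $P$ for every value in $g(u+J)$. Let $\rho$ be the one for $g(u)$. Independently, draw a further random script and a script for $x_0$. The conflicts $D(\rho,\cdot)$ with all these scripts form a random set $S$ of at most $4K(m+2)$ positions.

Let $B$ consist of the $(k+1)b$ positions of the first half and the $b$ positions of the second half that are least likely to lie in $S$. By averaging,

$$\Pr(S\cap B\ne\emptyset)\le\delta. \tag{3}$$

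We call table $h$ of a script $\rho'$ *mild* if $D_h(\rho,\rho')$ meets $B$ with probability at most $\alpha$ for a random script $\rho$. This is a property of that table and of the value of $\rho'$. By (3) and Markov's inequality, a given table of a random script fails to be mild with probability at most $\delta/\alpha$. The same holds for a script drawn for $x_0$.

#### Step 3: The reserve

Let $w$ be uniform on $\mathbb Z_N$. Independently, draw a *regular script* $\rho_x$ from $P$ for every value $x$. Given shifts $r_1,\dots,r_k\in\mathbb Z_N$, *attempt* $\tau\in\{1,\dots,k\}$ has the value $x_\tau:=g(w+r_\tau)$ and the neighbourhood $V_\tau:=g(w+r_\tau+J)$.

The attempt is *spoiled* if one of the following holds.

- Its value is $x_0$.
- One of the tables of $\rho_{x_\tau}$ is not mild.
- For some $h$ and some $x'\in(V_1\cup\dots\cup V_\tau)\setminus\{x_0\}$, table $h$ of $\rho_{x'}$ is mild and $D_h(\rho_{x_\tau},\rho_{x'})$ meets $B$.

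The attempt is *$h$-blocked* if $x_\tau\ne x_0$ and $D_h(\rho_{x_\tau},\rho_{x_0})$ meets $B$. It is *clean* if it is neither spoiled nor blocked. The *reserve* is the script $\rho_{x_\tau}$ of the first clean attempt, and $\rho_{x_0}$ if there is none.

Let $\beta_z(x,y)$ be the probability that the reserve has value $x$ and word $y$ at $z$. Let $P'(\cdot\mid x,z)$ be the distribution of the word of $\rho_x$ at $z$.

**Claim.** We can fix the shifts and change the distributions of the two tables of $\rho_{x_0}$, keeping them independent, such that

$$P'(y\mid x,z)\le4P(y\mid x,z),\qquad \beta_z(x,y)\le C\mu(x)P(y\mid x,z). \tag{4}$$

*Proof.* Let $E_0$ be the event that at least $k/3$ attempts are spoiled. For $h\in\{1,2\}$, let $E_h$ be the event that at least $k/3$ attempts are $h$-blocked, and let $M_h$ be the event that table $h$ of $\rho_{x_0}$ is mild. If no attempt is clean, one of $E_0,E_1,E_2$ occurs.

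First let the shifts be independent and uniform, so that the $w+r_\tau$ are independent and uniform as well. We say that there is an *overlap* if some $V_\tau$ contains $x_0$ or two of these sets intersect. For uniform $u$, the variable $g(u)$ takes each value with probability at most $2\mu(x_0)$. An overlap therefore has probability at most $2k^2m^2\mu(x_0)$.

Consider the auxiliary experiment in which every $V_\tau$ gets its own independent scripts and the clauses that exclude the value $x_0$ are dropped. It can be coupled with the actual experiment such that both agree unless there is an overlap. In the auxiliary experiment, conditionally on all earlier attempts, an attempt is spoiled with probability at most

$$\frac{2\delta}{\alpha}+\delta+2km\alpha\le\frac1{64}.$$

The three terms account for its own tables, for its own neighbourhood by (3), and for the mild tables of earlier neighbourhoods. The inequality follows from (2). Likewise, given a mild table $h$ of $\rho_{x_0}$, the attempts are $h$-blocked independently, each with probability at most $\alpha\le1/64$.

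A union bound over sets of attempts now bounds each of $E_0$, $E_1\cap M_1$ and $E_2\cap M_2$ by $2^k64^{-k/3}=2^{-k}\le\mu(x_0)$. In the actual experiment, each of them thus has probability at most $\theta:=3k^2m^2\mu(x_0)$. We fix shifts for which the three probabilities sum to at most $3\theta$.

The event $E_0$ does not depend on $\rho_{x_0}$, and $E_h$ depends on $\rho_{x_0}$ only through its table $\sigma_h$. This table fails to be mild with probability at most $1/4$. By Markov's inequality, the probability that it is mild and $\Pr(E_h\mid\sigma_h)>12\theta$ is also at most $1/4$. We condition each of the two tables on the event $\Pr(E_h\mid\sigma_h)\le12\theta$, which has probability at least $1/2$. This gives the first bound in (4).

For every remaining choice of $\rho_{x_0}$, the probability that no attempt is clean is at most $27\theta$. Hence

$$\beta_z(x_0,y)\le108\,\theta\,P(y\mid x_0,z)\le C\mu(x_0)P(y\mid x_0,z).$$

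For $x\ne x_0$, a union bound over the attempts gives $\beta_z(x,y)\le2k\mu(x)P(y\mid x,z)$. This proves the claim.

#### Step 4: The correction and the mask

The marginal $\beta(x):=\sum_y\beta_z(x,y)$ does not depend on $z$. Define

$$\nu(x):=\frac{\mu(x)-\varepsilon\beta(x)}{1-\varepsilon},\qquad
\kappa(y\mid x,z):=\frac{\mu(x)P(y\mid x,z)-\varepsilon\nu(x)P'(y\mid x,z)-\varepsilon\beta_z(x,y)}{(1-2\varepsilon)\,\nu(x)}. \tag{5}$$

By (4), $\nu$ is a distribution with $\mu/2\le\nu\le2\mu$. The numerator of $\kappa$ is non-negative because $8\varepsilon+C\varepsilon\le1$, and its sum over $y$ is $(1-2\varepsilon)\nu(x)$. Thus $\kappa$ is a kernel. For every $x$, we independently draw a *corrective script* $\tilde\rho_x$ from $\kappa$.

We sample from $\nu$ with the alias method [Walker, 1977]. After padding the support to $N$ values with values of probability zero, it provides a bijection $a_1$ and a map $a_2$ from $\mathbb Z_N$ to the values, together with numbers $p_w\in[0,1]$. These have the property that choosing $a_1(w)$ with probability $p_w$, and $a_2(w)$ otherwise, yields a value $x^*$ with distribution $\nu$. We relabel $\mathbb Z_N$ such that the preimages of $a_2$ are intervals. Padded values are never chosen, and we omit them below.

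Let $\Psi$ consist of the $k+3$ maps $a_1$, $a_2$, $w\mapsto x_0$ and $w\mapsto g(w+r_\tau)$ for $\tau=1,\dots,k$. Let $\Gamma$ be the graph that joins distinct values $\psi(u)$ and $\psi'(u+j)$ for all $\psi,\psi'\in\Psi$, $u\in\mathbb Z_N$ and $j\in J$.

We show that $\Gamma$ is $d$-degenerate. Fix a set $V$ of values and a triple $(\psi,\psi',j)$. Under each of $u\mapsto\psi(u)$ and $u\mapsto\psi'(u+j)$, the preimages of the values in $V$ are at most $|V|$ disjoint arcs of $\mathbb Z_N$. Two arcs can only intersect if one contains the starting point of the other. The triple therefore contributes at most $2|V|$ edges within $V$. Summing over all triples, every subgraph has average degree at most $4(k+3)^2m=d$, which implies that $\Gamma$ is $d$-degenerate.

We let $\Lambda$ store the mask that Lemma 3 provides for $\Gamma$, and set $Z:=Z_X$.

#### Step 5: Choosing the treatment and the word

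Divide $B$ into $k+1$ blocks of size $b$ in the first half and one block in the second half. The latent variables of each block form a selector, and all other $L_i$ are constant. We distribute the payloads as follows.

- Each of the first $k$ blocks carries one binary digit of $w$.
- The remaining block of the first half carries table 2 of every regular and corrective script, and three independent uniform variables $\xi_0,\xi_1,\xi_2\in[0,1]$.
- The block of the second half carries table 1 of every regular and corrective script.

These payloads are independent. The $\xi_i$ are only compared with finitely many thresholds, so they can be replaced by finite variables.

From now on, $\Phi\subseteq B$ denotes the union of the blind sets of all blocks. It is independent of the payloads. By Lemma 2, every outcome knows whether it is blind. The treatment and all outcomes that are not blind know $\Phi$ and all payloads. A blind outcome knows the payloads of all blocks other than its own. In particular, it knows all tables for its own half.

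We compute $x^*$ from $w$ and $\xi_0$. Let $D^*$ be the union of the sets $D(\rho,\rho')$, where $\rho\in\{\rho_{x^*},\tilde\rho_{x^*}\}$ and $\rho'$ is either script of a value $\psi(w+j)$ with $\psi\in\Psi$ and $j\in J$. Then $|D^*|\le16K(k+3)m=\varepsilon/\eta$. For each $z$, let

$$T_z:=D_1^z(\tilde\rho_{x^*},\rho_{x^*})\cup D_2^z(\tilde\rho_{x^*},\rho_{x^*}),$$

which has at most two elements. Conditionally on $w$, $\xi_0$ and the scripts, we have

$$\pi:=\Pr(\Phi\cap D^*=\emptyset)\ge1-\varepsilon.$$

We *accept* if $\Phi\cap D^*=\emptyset$ and $\xi_1\le(1-\varepsilon)/\pi$. Under the same conditioning,

$$\pi_z:=\Pr(\text{accept and }\Phi\cap T_z=\emptyset)\ge1-\varepsilon-2\eta\ge1-2\varepsilon.$$

The *chosen script at $z$* is

1. $\tilde\rho_{x^*}$, if we accept, $\Phi\cap T_z=\emptyset$ and $\xi_2\le(1-2\varepsilon)/\pi_z$,
2. $\rho_{x^*}$, if we accept and case 1 does not apply, and
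3. the reserve, if we do not accept.

The value of the chosen script does not depend on $z$, and the treatment outputs it. The three cases have conditional probabilities exactly $1-2\varepsilon$, $\varepsilon$ and $\varepsilon$. By (5), the chosen script at $z$ has value $x$ and word $y$ at $z$ with probability

$$(1-2\varepsilon)\nu(x)\kappa(y\mid x,z)+\varepsilon\nu(x)P'(y\mid x,z)+\varepsilon\beta_z(x,y)=\mu(x)P(y\mid x,z).$$

The mask is independent of all these variables. Hence $P$ is realized if, on input $Z=z$, the outcomes produce the word at $z$ of the chosen script. An outcome that is not blind computes its symbol directly.

#### Step 6: The blind outcomes

Let $t\in\Phi$ lie in half $h$. If the block of $t$ carries a digit of $w$, let $W$ contain the two possible values of $w$ given the other digits. Otherwise, let $W:=\{w\}$. The outcome $Y_t$ forms the following ordered list, with any fixed order inside each group.

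1. The script $\rho_{x_0}$.
2. For $\tau=1,\dots,k$ in turn, the regular scripts of the values in $g(W+r_\tau)$ whose table $h$ is mild.
3. The regular scripts of the values in $a_1(W)\cup a_2(W)$.
4. The corrective scripts of the values in $a_1(W)\cup a_2(W)$.

On input $Z=z$, it discards every script whose value $x'$ has $Z_{x'}\ne z$. It also discards every script whose entry in table $h$ disagrees with the symbols observed so far in half $h$. It then outputs the symbol that the first remaining script prescribes at position $t$. This rule only uses quantities that $Y_t$ knows.

We show by induction on $t$ that the output is correct. Let $\rho$ be the chosen script, and let $x$ be its value. It is on the list, and it is not discarded because $Z_x=z$ and all earlier symbols are correct.

Let $\rho'$ be the first remaining script, with value $x'$. It appears no later than any occurrence of $\rho$. Its entry agrees with the word of $\rho$ at all positions of half $h$ before $t$. It therefore suffices to show that $t\notin D_h^z(\rho,\rho')$.

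If $x'=x$, then either $\rho'=\rho$, or $\rho=\tilde\rho_{x^*}$ and $\rho'=\rho_{x^*}$. In the latter case, the statement follows from $\Phi\cap T_z=\emptyset$.

If $x'\ne x$, the two values are adjacent in $\Gamma$ and collide at $z$. By Lemma 3, we have $z\in H(x)\cup H(x')$, and thus $D_h^z(\rho,\rho')\subseteq D_h(\rho,\rho')$. There are three possibilities.

- If we accepted, this set lies in $D^*$, which is disjoint from $\Phi$.
- If $\rho$ is the reserve of a clean attempt $\tau$, then $\rho'$ is either $\rho_{x_0}$ or the regular script of another value in $V_1\cup\dots\cup V_\tau$ whose table $h$ is mild. As the attempt is clean, the set is disjoint from $B\supseteq\Phi$.
- If $\rho$ is the reserve $\rho_{x_0}$, it heads the list, which contradicts $x'\ne x$.

This proves the first statement of the proposition.

For the second statement, let $H(x)$ be the set of all states of $Z$, which has at most $k\le K$ elements. The mediator is drawn from $P(\cdot\mid X)$ using its own noise, and the blind outcomes skip the test $Z_{x'}=z$. The only other use of the mask was to conclude that $z\in H(x)\cup H(x')$, which now holds trivially. $\square$

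### S.4 Remaining Proofs

**Proof of Theorem 2.** Apply the first statement of Proposition 1 with $k:=\lfloor(n/A)^{1/52}\rfloor$. By Section S.1, $P_{s,n}$ is not realized for $s>n^n$. As noted after Lemma 1, this makes $G_n$ nonalgebraic. $\square$

**Proof of Lemma 4.** Let $P$ be a $q$-valued distribution of $(X,Z,Y_1,\dots,Y_n)$, and add a new state $\star$ to $Z$. We define a distribution $\bar P$ by drawing $X$ as under $P$ and tossing an independent fair coin. On heads, we draw $(Z,Y_1,\dots,Y_n)$ from $P(\cdot\mid X)$ and set $Y_{n+1}:=1$. On tails, we set $Z:=\star$, $Y_1=\dots=Y_n:=1$ and $Y_{n+1}:=X$.

By assumption, $F_{n+1}$ realizes $\bar P$. Since $Z$ has no latent parent, the event $Z=\star$ has probability $1/2$ under every configuration of the latent variables. Thus $X$ always equals the output of $Y_{n+1}$ on the observed inputs $(\star,1,\dots,1)$. This output does not depend on $L_{n+1}$, so neither does $X$.

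All of $Y_1,\dots,Y_n$ are children of $\Lambda$, so we can merge $L_{n+1}$ into $\Lambda$ and delete $Y_{n+1}$. Replacing the mechanism of $Z$ by $P(z\mid x)$ then gives a realization of $P$ in $F_n$. $\square$

**Proof of Theorem 3.** By the second statement of Proposition 1 with $k:=q$, some $F_n$ is $q$-saturated. Let $n$ be minimal with this property. In $F_1$, the variables $X$ and $Y_1$ are independent given $Z$, so $n\ge2$. If $F_n$ were $(q+1)$-saturated, then $F_{n-1}$ would be $q$-saturated by Lemma 4, which contradicts the choice of $n$. $\square$
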